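\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\conv{\mathrm{conv}}
\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Approximate Multipliers:\\ A Square-Root Law for Online Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-weight scheduling is dual descent with queue lengths standing in for Lagrange multipliers. Bursts and stale information perturb these multipliers, and the usual guarantees deteriorate linearly in the perturbation. We show that a change to the descent step makes the loss quadratic, and that this is best possible. Consider $m$ queues, $N$ channel states, and arbitrary sequences of states and arrivals. Suppose a clairvoyant scheduler can keep every queue below $\sigma$ with $\epsilon$ units of service per slot to spare. We prove that the optimal online backlog, in the worst case over systems, is
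\[
\Theta\Big(\sigma\min\Big\{\sqrt{\frac{N\log m}{\epsilon}},\ \frac{N}{\epsilon},\ \frac{\log m}{\epsilon}\Big\}\Big),
\]
with absolute constants. Classical max-weight needs order $\sigma/\epsilon$ even for two queues and one state. The square-root term is attained without knowing $\sigma$ or $\epsilon$. We also determine the optimal excess cost at backlog $B$, which is of order $\sigma^2N\log m/B^2$, and the optimal backlog after $k$ slots with no spare service, which is of order $(\sigma^2Nk\log m)^{1/3}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks how much a scheduler must lose because its Lagrange multipliers are only approximate. Valls and Leith \cite{VL} showed that two conditions suffice for a max-weight type method to converge. Each step should nearly minimise the Lagrangian, and the multipliers used should stay close to the exact ones. Bursty arrivals, communication delays and discrete actions all enter their analysis as a multiplier error. When this error is $\sigma$ packets and the queues are of size $B$, their bound on the loss is of order $\sigma/B$.

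The same ratio governs the analysis of max-weight under non-stochastic traffic. If the network has spare capacity $\epsilon$, the queues grow until the loss $\sigma/B$ is paid for by $\epsilon$, giving a backlog of order $\sigma/\epsilon$. We show that the unavoidable loss is of order $(\sigma/B)^2$. This remains so when the rates to be served and the channel change arbitrarily from slot to slot, so that there is no fixed optimum to learn.

Our results are the following.
\begin{enumerate}
\item We give a modified Lagrangian for which descent with approximate multipliers has only a second-order loss, against every clairvoyant schedule with backlog $\sigma$ (Theorem \ref{th:main}). Costs and capacity regions need only be convex.
\item We determine the optimal backlog up to absolute constants, jointly in the number of queues, the number of states, the burstiness and the slack (Theorem \ref{th:law}). In heavy load it grows as $1/\sqrt\epsilon$. The lower bound holds for all randomised online policies. Classical max-weight misses this law (Theorem \ref{th:mw}), while a rule with no tuning attains it (Theorem \ref{th:free}).
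\item We obtain matching upper and lower bounds for the trade-off between cost and backlog (Theorem \ref{th:cost}), and for the growth of backlog at full load (Theorem \ref{th:horizon}).
\end{enumerate}
These results allow time-sharing between actions. A restriction to discrete actions adds a term to the upper bounds that is independent of $\sigma$, $\epsilon$ and time (Lemma \ref{lem:discrete}).

\subsection{Related Work}

Max-weight originates with Tassiulas and Ephremides \cite{TE}. For arbitrary arrivals and channels, Andrews and Zhang \cite{AZ} compute a schedule for a past frame and replay its actions when the same states recur. Neely \cite{Neely} compares drift-plus-penalty with policies that see a fixed number of slots ahead. In our setting both approaches lose a first-order term in $\sigma$, and lead to backlog bounds of order $\sigma/\epsilon$ at best. We know of no earlier bound for general capacity regions with a better dependence on $\epsilon$.

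Liang and Modiano \cite{LM} constrain an adversary through the peak backlog of a clairvoyant schedule, which corresponds to our case $\epsilon=0$. They analyse it by reduction to windows of fixed length. A method that buffers one window and loses $\sigma$ per window gives at best order $\sqrt{\sigma k}$ after $k$ slots. Theorem \ref{th:horizon} shows that the right order is $(\sigma^2k)^{1/3}$ when the number of channel states is fixed.

The closest precursor is Rote's pursuit game with an imprecisely located target \cite{Rote}, which he applied to the buffer minimisation problem of Chrobak \emph{et al.} \cite{Chrobak}. With Euclidean speed limits the distance to the target grows as the cube root of time, so a second-order loss is already visible there for the disc. With a fixed polyhedral speed limit the distance stays bounded, by a constant that depends on the polyhedron. Our bounds are uniform over convex regions, allow the region to change with the state, and include costs.

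Square-root trade-offs are known for stationary stochastic traffic \cite{BG,Neely07}. Momentum \cite{HB} and proximal terms \cite{YN} shorten queues in stationary utility maximisation, and the policy of \cite{LTX} minimises a quadratic potential after one slot of service. Our policy does the same after many slots of service in every state.

Several of our tools have known sources. That a smooth convex function can be evaluated at a shifted point with second-order error is a standard example of an inexact oracle \cite{DGN}. The use of a Minkowski sum over all possible move sets goes back to balancing games \cite{Barany}. The prices in our lower bound form a martingale of large variation, of the kind studied by Neyman \cite{Neyman}. The rounding in Lemma \ref{lem:discrete} is the Carath\'eodory argument behind Schneider's bound on non-convexity \cite{Schneider}.

\subsection{Notation}
Subscripts index time and $v^{(j)}$ is the $j$'th entry of a vector $v$. The all-ones vector is $\1$. The positive part $[v]^+$ and the order $\preceq$ act entry by entry. Throughout, $m\ge2$, $\sigma\ge1$, and
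\[
p:=\max\{2,\ln m\},\qquad \kappa:=100\,p\,\sigma^2 .
\]
Thus $\|v\|_\infty\le\|v\|_p\le e\|v\|_\infty$ on $\R^m$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Preliminaries}

\subsection{Queueing Model}

A \emph{system} has $m$ queues and a set $\mathcal S$ of $N$ states. Each state $\omega$ has a finite-dimensional compact convex decision set $C_\omega$, a continuous service map $s_\omega:C_\omega\to[0,1]^m$ with concave entries, and a continuous convex cost $f_\omega:C_\omega\to[0,1]$. An \emph{input} is an arbitrary sequence of states $\omega_k$ and arrivals $b_k\in\R^m_+$. In slot $k$ the scheduler picks $z_k\in C_{\omega_k}$, and
\begin{equation}\label{eq:queue}
Q_{k+1}=[Q_k+b_k-s_{\omega_k}(z_k)]^+,\qquad Q_1=0 .
\end{equation}
The \emph{backlog} is $\|Q_k\|_\infty$. A policy is \emph{online} if $z_k$ depends only on $(\omega_i,b_i)_{i\le k}$ and on private randomness.

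The multiplier update $Q_{k+1}=[Q_k+g(z_k)]^+$ of \cite{VL}, with $g$ convex, is a special case. Scale $g$ to take values in $[-\frac12,\frac12]^m$, and put $s=\frac12\1-g$ and $b_k=\frac12\1$. The same shift handles linear updates in which one queue feeds another.

\begin{definition}[Feasible Input]\label{def:feas}
Let $0\le\epsilon\le1$. A sequence $z^*_k\in C_{\omega_k}$ is a \emph{$(\sigma,\epsilon)$-schedule} for an input if
\[
Q^*_{k+1}=[Q^*_k+b_k+\epsilon\1-s_{\omega_k}(z^*_k)]^+,\qquad Q^*_1=0,
\]
satisfies $Q^*_k\preceq\sigma\1$ for all $k$. An input having such a schedule is \emph{$(\sigma,\epsilon)$-feasible}.
\end{definition}

The schedule may depend on the whole future and is never revealed. The setting of \cite{VL}, where cumulative arrivals stay close to a straight line, is the case $N=1$ with $z_k^*$ constant.

\subsection{The Excess Queue}

We take as exact multiplier the unobservable vector $\lambda_k:=Q_k-Q_k^*$. Its advantage is that the arrivals cancel from its update.

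\begin{lemma}[Excess Queue]\label{lem:excess}
Fix a $(\sigma,\epsilon)$-schedule and put $\delta_k:=s_{\omega_k}(z_k^*)-s_{\omega_k}(z_k)$. Then $\lambda_k\preceq Q_k\preceq\lambda_k+\sigma\1$ and
\[
\lambda_{k+1}\preceq[\lambda_k+\delta_k-\epsilon\1]^+ .
\]
\end{lemma}
\begin{IEEEproof}
The first claim restates $0\preceq Q_k^*\preceq\sigma\1$. In an entry where $Q_{k+1}\le0$ we have $\lambda_{k+1}\le0$. In any other entry, subtract $Q^*_{k+1}\ge Q^*_k+b_k+\epsilon-s_{\omega_k}(z_k^*)$ from $Q_{k+1}\le Q_k+b_k-s_{\omega_k}(z_k)$.
\end{IEEEproof}

\subsection{A Potential With Bounded Curvature}

Let $\Phi(v):=\|[v]^+\|_p^2$. This function is convex and non-decreasing. We use the inequality
\begin{equation}\label{eq:bcl}
\|x+y\|_p^2+\|x-y\|_p^2\le2\|x\|_p^2+2(p-1)\|y\|_p^2,
\end{equation}
valid for all $x,y\in\R^m$ and $p\ge2$ \cite{BCL}.

\begin{lemma}[Potential]\label{lem:phi}
For $v,y\in\R^m$, $\epsilon\ge0$ and $q\in\{p,\infty\}$,
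\begin{align}
\Phi(v+y)+\Phi(v-y)&\le2\Phi(v)+15p\|y\|_\infty^2,\label{eq:curv}\\
\|[v-\epsilon\1]^+\|_q&\le\big[\|[v]^+\|_q-\epsilon\big]^+.\label{eq:slack}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\Phi(v\pm y)\le\|[v]^+\pm y\|_p^2$, so (\ref{eq:curv}) follows from (\ref{eq:bcl}) and $2e^2<15$. For (\ref{eq:slack}), every entry of $v$ is at most $r:=\|[v]^+\|_q$. If $r\le\epsilon$ the left side vanishes. Otherwise $[v-\epsilon\1]^+\preceq(1-\epsilon/r)[v]^+$.
\end{IEEEproof}

We also need a scalar fact. Suppose non-negative numbers satisfy $\gamma_{k+1}\le[\sqrt{\gamma_k^2+c}-\epsilon]^+$ with $c>0$. Then
\begin{equation}\label{eq:rec}
\gamma_k\le\max\Big\{\gamma_1,\frac{c}{2\epsilon}\Big\}\qquad\text{and}\qquad\gamma_k^2\le\gamma_1^2+ck,
\end{equation}
where $c/0=\infty$. Both follow by induction, the first because $\sqrt{\gamma^2+c}\le\gamma+\epsilon$ whenever $\gamma\ge c/(2\epsilon)$.

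\section{Descent}

\subsection{Plans}

A \emph{plan} $w=(w^{(\omega)})_{\omega\in\mathcal S}\in\prod_\omega C_\omega$ specifies one decision for every state. Write
\[
s(w):=\sum_\omega s_\omega(w^{(\omega)})\in[0,N]^m,\qquad f(w):=\sum_\omega f_\omega(w^{(\omega)})\in[0,N].
\]
For real parameters $H\ge1$ and $\alpha\in(0,1]$, define
\begin{equation}\label{eq:F}
F(v,w):=\Phi\big(v-Hs(w)\big)+\frac H\alpha f(w),\qquad V(v):=\min_wF(v,w),\qquad G(v,w):=F(v,w)-V(v).
\end{equation}
The function $F$ replaces the Lagrangian. It evaluates the queues that would remain if every state occurred $H$ times and nothing arrived. No forecast is involved. The scheduler will find a plan with small gap $G$ and carry out one slot of it.

Since $\Phi$ is convex and non-decreasing and $s$ is concave, $F$ is jointly convex. Hence $V$ is convex and non-decreasing. Since $0\preceq s(w)\preceq N\1$ and $f\ge0$, we also have
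\begin{equation}\label{eq:V}
V(v)=V([v]^+)\ge V(0),\qquad v\preceq\big(NH+\sqrt{V(v)}\big)\1 .
\end{equation}

\subsection{Descent Using a Plan}

The first lemma charges only a fraction $1/H$ of the gap to a slot. There is no curvature term, however far the clairvoyant decision is from the planned one.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $v\in\R^m$, let $w$ be a plan, and let $z^*\in C_\omega$. Put $z=w^{(\omega)}$ and $\delta=s_\omega(z^*)-s_\omega(z)$. Then
\[
V(v+\delta)\le V(v)+\frac{f_\omega(z^*)-f_\omega(z)}{\alpha}+\frac{G(v,w)}{H}.
\]
This also holds if $\Phi$ in (\ref{eq:F}) is replaced by any convex non-decreasing function.
\end{lemma}
\begin{IEEEproof}
Let $w'$ be $w$ with its entry for state $\omega$ replaced by $z^*$. Then $v+H\delta-Hs(w')=v-Hs(w)$, and so
\[
V(v+H\delta)\le F(v+H\delta,w')=F(v,w)+\frac H\alpha\big(f_\omega(z^*)-f_\omega(z)\big).
\]
Substitute this into $V(v+\delta)\le(1-\frac1H)V(v)+\frac1HV(v+H\delta)$.
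\end{IEEEproof}

The second lemma says that a plan which is good for an approximate multiplier is also good for the exact one.

\begin{lemma}[Gap Transfer]\label{lem:transfer}
For all $\lambda,\mu\in\R^m$ and all plans $w$,
\[
G(\lambda,w)\le2G(\mu,w)+15p\|\lambda-\mu\|_\infty^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $\lambda'=2\mu-\lambda$. By (\ref{eq:curv}), $F(\lambda,w)+F(\lambda',w)\le2F(\mu,w)+15p\|\lambda-\mu\|^2_\infty$. By convexity, $V(\lambda)+V(\lambda')\ge2V(\mu)$. Subtract, and use $G(\lambda',w)\ge0$.
\end{IEEEproof}

\section{Approximate Multipliers Cost Only Second Order}

We can now state the analogue of \cite[Theorem 3]{VL}. Its two hypotheses play the same roles as they do there.

\begin{theorem}[Second-Order Loss]\label{th:main}
Suppose that in every slot $z_k=w_k^{(\omega_k)}$, where the plan $w_k$ and a vector $\mu_k$ satisfy:
\begin{itemize}
\item[(i)] Descent. $G(\mu_k,w_k)\le20p\sigma^2$.
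\item[(ii)] Approximate multipliers. $\|\mu_k-Q_k\|_\infty\le\sigma$.
\end{itemize}
Then the following hold for every $k$.
\begin{itemize}
\item[(a)] For every $(\sigma,0)$-schedule,
\[
\frac1k\sum_{i=1}^k\big(f_{\omega_i}(z_i)-f_{\omega_i}(z_i^*)\big)\le\frac{\alpha\kappa}{H}.
\]
\item[(b)] If the input is $(\sigma,\epsilon)$-feasible with $\epsilon>0$, then
\[
\|Q_k\|_\infty\le\sigma+NH+\sqrt{\frac{NH}\alpha}+\frac1\epsilon\Big(\frac1\alpha+\frac\kappa H\Big).
\]
\item[(c)] If all costs are zero and the input is $(\sigma,\epsilon)$-feasible with $\epsilon\ge0$, then
\[
\|Q_k\|_\infty\le\sigma+NH+\min\Big\{\frac{\kappa}{2\epsilon H},\sqrt{\frac{\kappa k}H}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

The bounds hold on every sample path, and (a) has no transient term. When only backlog matters we set the costs to zero and use (c).

\subsection{Some Examples}

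\subsubsection{Relation to the dual update}
To first order in $H$, minimising $F(\mu,\cdot)$ means minimising $f_\omega(z)-\alpha\nabla\Phi(\mu)^Ts_\omega(z)$ in each state. This is the usual dual, or max-weight, update. The gain in Theorem \ref{th:main} comes from taking $NH$ as large as the queues themselves.

\subsubsection{Projection}
Take $N=1$, $p=2$, $f=0$ and $s(z)=z$, with $C\subset[0,1]^m$ closed under decreasing entries towards zero. For $\mu_k\succeq0$, the Euclidean projection of $\mu_k/H$ onto $C$ is an optimal plan.

\subsubsection{Max-weight as a subroutine}
Let $f=0$ and let the $s_\omega$ be affine. By (\ref{eq:curv}), the Frank--Wolfe curvature constant of $F(\mu,\cdot)$ is $O(pN^2H^2)$. The Frank--Wolfe error after $t$ iterations is at most twice this constant divided by $t+2$ \cite{Jaggi}. Hence $O(N^2H^2/\sigma^2)$ iterations ensure (i). Each consists of one max-weight computation per state.

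\subsubsection{Delays and slow decisions}
If at most one unit arrives at each queue per slot, each queue changes by at most one per slot. Condition (ii) then allows the entries of $\mu_k$ to be read at different times, up to $\sigma$ slots in the past. A plan can be reused for as long as its readings remain this recent.

\section{The Square-Root Law}

Define the optimal worst-case backlog by
\[
\mathcal B(m,N,\sigma,\epsilon):=\sup_{\text{systems}}\ \inf_{\text{online policies}}\ \sup_{(\sigma,\epsilon)\text{-feasible inputs}}\ \sup_k\ \E\|Q_k\|_\infty ,
\]
where the systems have $m$ queues and $N$ states.

\begin{theorem}[Square-Root Law]\label{th:law}
For all $m\ge2$, $N\ge1$, $\sigma\ge1$ and $0<\epsilon\le1/128$,
\[
\mathcal B(m,N,\sigma,\epsilon)=\Theta\Big(\sigma\min\Big\{\sqrt{\frac{N\log m}{\epsilon}},\ \frac N\epsilon,\ \frac{\log m}\epsilon\Big\}\Big).
\]
The upper bound is attained by deterministic policies that use only $\omega_k$ and a vector $\mu_k$ satisfying (ii).
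\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

The last two terms correspond to the classical approaches: $N/\epsilon$ to frames, and $\log m/\epsilon$ to max-weight with a potential suited to the largest queue. These are optimal in their respective regimes. The first term is the smallest once $\epsilon\le\min\{N/\log m,\ \log m/N\}$, so it governs heavy load for every $m$ and $N$. It comes from balancing $NH$ against $\kappa/(2\epsilon H)$ in Theorem \ref{th:main}(c).

For the lower bound we let a vector of prices perform a random walk. The clairvoyant schedule serves optimally for the \emph{next} prices, and its buffer of size $\sigma$ conceals this choice from the arrivals. Any online policy falls slightly behind at each step of the walk.

\subsection{Classical Max-Weight}

The factor $1/\epsilon$ in the usual max-weight bound cannot be removed by a better analysis.

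\begin{theorem}[Max-Weight Is First Order]\label{th:mw}
Let $\sigma\ge16$ and $0<\epsilon\le1/8$. Consider two queues, one state, and the service vectors
\[
D=\{(1,0),\ (0,1),\ (\tfrac12+4\epsilon,\tfrac12+4\epsilon)\}.
\]
There is a periodic $(\sigma,\epsilon)$-feasible input on which the rule $x_k\in\arg\max_{x\in D}Q_k^Tx$ reaches backlog $\sigma/(384\epsilon)$, however ties are broken.
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

\subsection{Unknown Burstiness and Slack}

Max-weight needs no information about the traffic. We can keep this property by letting $H$ follow the largest queue seen so far.

\begin{theorem}[No Tuning]\label{th:free}
Let $\mu_k$ satisfy (ii), and put
\[
H_k:=\max\Big\{1,\ \frac1{2N}\max_{i\le k}\|[\mu_i]^+\|_\infty\Big\},\qquad w_k\in\arg\min_w\Phi\big(\mu_k-H_ks(w)\big),\qquad z_k=w_k^{(\omega_k)}.
\]
On every $(\sigma,\epsilon)$-feasible input with $\epsilon>0$, the backlog never exceeds $20\max\{N,\ \sigma\sqrt{50pN/\epsilon}\}$.
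\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

The second term of the maximum dominates throughout the square-root regime of Theorem \ref{th:law}.

\subsection{Cost Versus Backlog}

\begin{theorem}[Cost Trade-Off]\label{th:cost}
Let $B\ge10\sigma\max\{N,p\}$.
\begin{itemize}
\item[(a)] In every system there is an online policy whose average cost, at every time, exceeds that of any $(\sigma,0)$-schedule by at most $100pN\sigma^2/B^2$. On $(\sigma,\epsilon)$-feasible inputs with $\epsilon>0$ its backlog is at most $5B/\epsilon$.
\item[(b)] There are a system and a random input with the following properties. Every realisation is $(\sigma,\frac14)$-feasible and has a $(\sigma,0)$-schedule of zero cost. Every online policy with $\sup_k\E\|Q_k\|_\infty\le B$ has
\[
\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\E f_{\omega_i}(z_i)=\Omega\Big(\frac{\sigma^2N\log m}{B^2}\Big).
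\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (a), take $\alpha=1/B$ and $H=B/N$ in Theorem \ref{th:main}. Since $B^2\ge\kappa N$, the backlog is at most $\sigma+2B+2B/\epsilon\le5B/\epsilon$. Part (b) is proved in the appendix.
\end{IEEEproof}

Thus, with a constant Slater margin, the backlog needed to come within $\eta$ of the clairvoyant cost is of order $\sigma\sqrt{N\log m/\eta}$ as $\eta\to0$. This is a sample-path counterpart of the Berry--Gallager law \cite{BG}.

\subsection{Full Load}

\begin{theorem}[Cube-Root Growth]\label{th:horizon}
Let $k\ge2\sigma(N+\log_2m)^2$. In the worst case over systems and $(\sigma,0)$-feasible inputs, the smallest value of $\max_{i\le k+1}\E\|Q_i\|_\infty$ that an online policy can guarantee is $\Theta\big((\sigma^2Nk\log m)^{1/3}\big)$.
\end{theorem}
\begin{IEEEproof}
Take $H=(\kappa(k+1)/N^2)^{1/3}\ge1$ in Theorem \ref{th:main}(c). The backlog is at most $\sigma+2(\kappa N(k+1))^{1/3}$, and $\sigma\le k$. The lower bound is proved in the appendix.
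\end{IEEEproof}

\subsection{Discrete Actions}

Suppose that $C_\omega=\conv(D_\omega)$ with $D_\omega$ compact, that $s_\omega$ and $f_\omega$ are affine, and that only actions $x_k\in D_{\omega_k}$ may be applied.

\begin{lemma}[Discrete Actions]\label{lem:discrete}
All the upper bounds above hold with actions $x_k\in D_{\omega_k}$, after adding $(m+1)N$ to the backlog and to the cumulative cost.
\end{lemma}
\begin{IEEEproof}
Identify each decision with its service and cost, a point of $\R^n$ with $n=m+1$. Keep a point $r_\omega\in C_\omega$ for each state, initially arbitrary. Given $z_k\in C_\omega$, Carath\'eodory's theorem writes $(nr_\omega+z_k)/(n+1)$ as a convex combination of $n+1$ points of $D_\omega$. One of them has weight at least $1/(n+1)$; apply it as $x_k$. Then $nr_\omega+z_k=x_k+nr'_\omega$ for some $r'_\omega\in C_\omega$, which replaces $r_\omega$.

Let $R_k\in[0,nN]^m$ be the value of $n\sum_\omega s_\omega(r_\omega)$ at the start of slot $k$. We have $s_{\omega_k}(x_k)=s_{\omega_k}(z_k)+R_k-R_{k+1}$. So $\tilde Q_k:=Q_k-R_k$ satisfies
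\[
\tilde Q_1\preceq0,\qquad\tilde Q_{k+1}\preceq[\tilde Q_k+b_k-s_{\omega_k}(z_k)]^+ .
\]
The upper-bound proofs use only these two inequalities in place of (\ref{eq:queue}). They therefore bound the entries of $\tilde Q_k$ from above when $z_k$ is computed from $\mu_k-R_k$. Finally, the difference between the costs of $x_k$ and $z_k$ telescopes in the same way, to at most $nN$.
\end{IEEEproof}

The clairvoyant schedules in our lower bounds use finitely many decisions. For fixed $m$ and $N$ and small enough $\epsilon$, the law of Theorem \ref{th:law} is therefore also the worst case over finite action sets.

\section{Conclusions}

The first-order loss of max-weight under approximate multipliers comes from linearising the potential. Descent on the potential after many slots of service reduces the loss to second order, for arbitrary traffic and arbitrary changes among finitely many channel states. The resulting backlog, cost and full-load bounds are optimal up to absolute constants. These are worst-case statements, and a particular system may admit smaller queues. We have not optimised the additive term for discrete actions.

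\section*{Appendix: Proofs}

\subsection*{Proof of Theorem \ref{th:main}}

Fix a $(\sigma,\epsilon)$-schedule, with $\lambda_k$ and $\delta_k$ as in Lemma \ref{lem:excess}. By (ii), $\|\mu_k-\lambda_k\|_\infty\le2\sigma$. By (i) and Lemma \ref{lem:transfer},
\[
G(\lambda_k,w_k)\le40p\sigma^2+60p\sigma^2=\kappa .
\]
Put $v_k:=\lambda_k+\delta_k$. Lemma \ref{lem:exchange} gives
\begin{equation}\label{eq:step1}
V(v_k)\le V(\lambda_k)+\frac{f_{\omega_k}(z_k^*)-f_{\omega_k}(z_k)}\alpha+\frac\kappa H .
\end{equation}
Lemma \ref{lem:excess}, monotonicity and (\ref{eq:V}) give
\begin{equation}\label{eq:step2}
V(\lambda_{k+1})\le V(v_k-\epsilon\1)\le V(v_k).
\end{equation}

(a) Combine (\ref{eq:step1}) and (\ref{eq:step2}), sum over the slots, and use $V(\lambda_{k+1})\ge V(0)=V(\lambda_1)$.

(b) Put $A=\sqrt{NH/\alpha}$ and $R=(1/\alpha+\kappa/H)/\epsilon$. Then $R\ge1\ge\epsilon$, and the cost term of $F$ lies in $[0,A^2]$. We show by induction that $V(\lambda_k)\le A^2+R^2$. This holds for $k=1$. If $V(v_k)\le A^2+R^2$, the induction step is (\ref{eq:step2}).

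Otherwise, let $w$ be an optimal plan at $v_k$. Then $r:=\|[v_k-Hs(w)]^+\|_p>R$. Use the same plan at $v_k-\epsilon\1$. By (\ref{eq:slack}), (\ref{eq:step1}) and (\ref{eq:step2}),
\[
V(\lambda_{k+1})\le V(v_k)-r^2+(r-\epsilon)^2\le V(v_k)-\epsilon R\le V(\lambda_k).
\]
This completes the induction. Now (\ref{eq:V}) gives $Q_k\preceq(\sigma+NH+A+R)\1$.

(c) With zero costs, $\sqrt{V(v)}=\min_w\|[v-Hs(w)]^+\|_p$. Put $\gamma_k:=\sqrt{V(\lambda_k)}$. Then $\gamma_1=0$, and (\ref{eq:slack}), (\ref{eq:step1}) and (\ref{eq:step2}) give
\begin{equation}\label{eq:gamma}
\gamma_{k+1}\le\Big[\sqrt{\gamma_k^2+\kappa/H}-\epsilon\Big]^+ .
\end{equation}
Apply (\ref{eq:rec}) and then (\ref{eq:V}). \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:law}: Upper Bound}

Set the costs to zero. Since $p=\Theta(\log m)$, we may work with $p$ in place of $\log m$.

\emph{First term.} If $\epsilon N>p$, the third term is smaller than the first, so assume $\epsilon N\le p$. Then $H=\sqrt{\kappa/(2\epsilon N)}\ge1$. Theorem \ref{th:main}(c) bounds the backlog by
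\[
\sigma+\sqrt{2\kappa N/\epsilon}\le16\sigma\sqrt{pN/\epsilon}.
\]

\emph{Second term.} Replace $\Phi(v)$ in (\ref{eq:F}) by $\|[v]^+\|_\infty$, take $H=4\sigma/\epsilon$, and let $w_k$ minimise $F(\mu_k,\cdot)$. Now $F$ and $V$ are $1$-Lipschitz in $v$ for $\|\cdot\|_\infty$, so $G(\lambda_k,w_k)\le4\sigma$. Lemma \ref{lem:exchange} gives $V(\lambda_k+\delta_k)\le V(\lambda_k)+\epsilon$. By Lemma \ref{lem:excess} and (\ref{eq:slack}), $V(\lambda_{k+1})\le V(\lambda_k)$. Hence $V(\lambda_k)=0$ for all $k$, and the backlog is at most $\sigma+NH\le5\sigma N/\epsilon$.

\emph{Third term.} Let $u$ be a subgradient of $\Phi$ at $\mu_k$, and let $z_k$ maximise $u^Ts_{\omega_k}(z)$. Then $u^T\delta_k\le0$ and $\|\delta_k\|_\infty\le1$. Convexity and (\ref{eq:curv}) give, for every $y$,
\[
0\le\Phi(\mu_k+y)-\Phi(\mu_k)-u^Ty\le15p\|y\|_\infty^2 .
\]
Use the right inequality with $y=\lambda_k-\mu_k+2\sigma\delta_k$ and the left with $y=\lambda_k-\mu_k$. Together with convexity, this yields
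\[
\Phi(\lambda_k+\delta_k)-\Phi(\lambda_k)\le\frac{\Phi(\lambda_k+2\sigma\delta_k)-\Phi(\lambda_k)}{2\sigma}\le\frac{15p(4\sigma)^2}{2\sigma}=120p\sigma .
\]
By Lemma \ref{lem:excess} and (\ref{eq:slack}), we can apply (\ref{eq:rec}) to $\gamma_k=\|[\lambda_k]^+\|_p$ with $c=120p\sigma$. The backlog is at most $\sigma+60p\sigma/\epsilon$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:free}}

Put $H^*=\max\{1,\sqrt{\kappa/(2\epsilon N)}\}$ and $B^*=NH^*$. The claimed bound is $20B^*$. Note that $B^*\ge10\sigma$ and $\kappa/(2\epsilon H^*)\le B^*$.

While $H_k\le H^*$, every entry of $Q_k$ is at most $2B^*+\sigma$. Suppose there is a first slot $k_0$ with $H_{k_0}>H^*$. Then $k_0>1$, since $\mu_1\preceq\sigma\1$. Feasibility implies $b_k\preceq(\sigma+1)\1$, so $Q_{k_0}\preceq3B^*\1$.

Let $\gamma_k=\min_w\|[\lambda_k-H_ks(w)]^+\|_p$. Then $\gamma_{k_0}\le3eB^*\le9B^*$. Increasing $H$ cannot increase this minimum, and $H_k$ is non-decreasing. So (\ref{eq:gamma}) holds for $k\ge k_0$ with $H^*$ in place of $H$. By (\ref{eq:rec}), $\gamma_k\le9B^*$ for all $k\ge k_0$. Hence, for these $k$,
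\[
Q_k\preceq(\sigma+NH_k+9B^*)\1 .
\]
In any slot $k\ge k_0$ where $H_k$ increases, including $k_0$ itself,
\[
2NH_k=\|[\mu_k]^+\|_\infty\le2\sigma+NH_k+9B^* .
\]
Therefore $NH_k\le10B^*$ at all times, and $Q_k\preceq20B^*\1$. \hfill$\blacksquare$

\subsection*{A Hard Input}

The three lower bounds for general policies come from one construction. We let the policy remove an extra amount $t_k\ge0$ from every queue in slot $k$, chosen online. It will represent either slack or purchased service.

\begin{lemma}[Hidden Prices]\label{lem:hard}
Let $d$ and $N$ be powers of two. There is a system with $2^d$ queues, $N$ states and all service entries in $[\frac14,\frac34]$ that has the following property. Let $\sigma\ge1$, let $K\ge\max\{1,N/d\}$ be a power of two, and put
\[
\rho:=\frac{N}{64dK^2}.
\]
There is a random input with finitely many realisations and a deterministic length $T$ such that:
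\begin{itemize}
\item[(a)] $\sigma d^2K^3/N\le T\le2\sigma d^2K^3/N$, and so $\rho T\ge\sigma dK/64$;
\item[(b)] every realisation has $b_k\succeq\frac14\1$ and has a $(\sigma,0)$-schedule;
\item[(c)] from any initial queues $Q_1\succeq0$, every online policy has $\E\big[\|Q_{T+1}\|_\infty+\sum_{k=1}^Tt_k\big]\ge\rho T$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{The system.} Put $M=\max\{1,N/d\}$, $r=\max\{1,d/N\}$ and $\beta=M/(8r)=N/(8d)$. Index the queues by $\chi\in\{-1,1\}^d$. Split $\{1,\dots,d\}$ into groups of size $r$, and cut $[-1,1]$ into $M$ closed intervals of equal length. A state is a pair $\omega=(\Gamma,I)$ of a group and an interval. There are $Md/r=N$ states.

Let $c$ be the midpoint of $I$. For $a\in I^\Gamma$ define a service vector by
\begin{equation}\label{eq:y}
y_\omega(a)^{(\chi)}=\frac12+\beta\sum_{j\in\Gamma}\Big((a^{(j)}-c)\chi^{(j)}-\frac{(a^{(j)})^2-c^2}2\Big).
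\end{equation}
Each summand vanishes at $a^{(j)}=c$ and is $2$-Lipschitz in $a^{(j)}$. It is therefore at most $2/M$ in absolute value, and all entries lie in $[\frac14,\frac34]$. Let $C_\omega$ be the convex hull of these vectors, with $s_\omega$ the identity.

\emph{Prices.} For $\theta\in[-1,1]^d$ define the probability vector
\[
u(\theta)^{(\chi)}=2^{-d}\prod_{j=1}^d\big(1+\theta^{(j)}\chi^{(j)}\big).
\]
Under it $\chi^{(j)}$ has mean $\theta^{(j)}$. Completing the square in (\ref{eq:y}) gives
\begin{equation}\label{eq:square}
u(\theta)^Ty_\omega(a)=\psi_\omega(\theta)-\frac\beta2\sum_{j\in\Gamma}\big(a^{(j)}-\theta^{(j)}\big)^2,
\end{equation}
where $\psi_\omega$ does not depend on $a$. So $u(\theta)^Ty$ is maximised over $C_\omega$ by taking each $a^{(j)}$ to be the point of $I$ nearest to $\theta^{(j)}$. Call the resulting service vector $\hat y_\omega(\theta)$.

Time is divided into phases $n=0,\dots,dK^2-1$, each of
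\[
\ell=\lfloor\sigma K/(4\beta)\rfloor=\lfloor2\sigma Kd/N\rfloor
\]
slots. Since $\sigma Kd/N\ge1$, the length $T=\ell dK^2$ satisfies (a).

Start at $\theta_0=0$. During the $j$'th block of $K^2$ consecutive phases, only coordinate $j$ moves. Call phase $n$ of this block \emph{live} if $|\theta_n^{(j)}|<1$. In a live phase $\theta^{(j)}_{n+1}=\theta^{(j)}_n\pm1/K$, with an independent fair sign. Otherwise $\theta_{n+1}=\theta_n$. Since $u$ is affine in each coordinate, $u_n:=u(\theta_n)$ is a martingale.

After $i$ phases of the block, $\E(\theta^{(j)})^2\le i/K^2$, so the next phase is live with probability at least $1-i/K^2$. Summing over $i$ and $j$, the expected number of live phases is at least $dK^2/2$.

\emph{The input.} Throughout phase $n$ of block $j$ the state is $\omega=(\Gamma,I)$, where $j\in\Gamma$. If the phase is live, $I$ is the interval containing $[\theta_n^{(j)},\theta_n^{(j)}+1/K]$. It exists because $M$ divides $K$, so that all endpoints are multiples of $1/K$. Otherwise $I$ is the first interval.

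Put $y_n^*=\hat y_\omega(\theta_{n+1})$. Given $\theta_n$, this vector has at most two possible values, and they differ by at most $4\beta/K$ in each entry. Let $\underline y_n$ be their entrywise minimum. In every slot of phase $n$ the vector $\underline y_n$ arrives. In the first slot there is also a burst $\xi_n$, where
\[
\xi_0=\sigma\1,\qquad\xi_{n+1}=\ell\,(y_n^*-\underline y_n).
\]
By the choice of $\ell$, $0\preceq\xi_n\preceq\sigma\1$. The last burst $\xi_{dK^2}$ is defined but not delivered.

Consider the schedule that serves $y_n^*$ throughout phase $n$. By induction, its queue vector after $i$ slots of that phase is $\sigma\1-i(y_n^*-\underline y_n)$, for $1\le i\le\ell$. This lies between $0$ and $\sigma\1$, which proves (b).

\emph{The online policy.} Let $P_n$ be its queue vector at the start of phase $n$, plus $\xi_n$. In particular $P_{dK^2}=Q_{T+1}+\xi_{dK^2}$. Dropping positive parts in the queue update gives
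\begin{equation}\label{eq:P}
P_{n+1}\succeq P_n+\ell y_n^*-\sum_{k\in\text{phase }n}(z_k+t_k\1).
\end{equation}
Let $\mathcal F_n$ be generated by $\theta_0,\dots,\theta_n$ and the private randomness of the policy. The input up to the end of phase $n$ is $\mathcal F_n$-measurable. Hence so are $P_n$ and the sum in (\ref{eq:P}).

Let $\bar y=\hat y_\omega(\theta_n)$. Then $u_n^Tz_k\le u_n^T\bar y$ in every slot of the phase. By (\ref{eq:square}), $u_{n+1}^T(y_n^*-\bar y)$ is always non-negative, and it equals $\beta/(2K^2)$ when the phase is live and the step is upwards. Multiply (\ref{eq:P}) by $u_{n+1}^T$ and use the martingale property:
\[
\E[u_{n+1}^TP_{n+1}\mid\mathcal F_n]\ge u_n^TP_n+\frac{\ell\beta}{4K^2}\,\mathbb I\{\text{phase $n$ is live}\}-\sum_{k\in\text{phase }n}t_k .
\]
Now sum over $n$. We have $u_0^TP_0\ge\sigma$ and $u_{dK^2}^TP_{dK^2}\le\|Q_{T+1}\|_\infty+\sigma$. Therefore
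\[
\E\Big[\|Q_{T+1}\|_\infty+\sum_{k=1}^Tt_k\Big]\ge\frac{\ell\beta}{4K^2}\cdot\frac{dK^2}2=\frac{\beta T}{8K^2}=\rho T ,
\]
which is (c).
\end{IEEEproof}

In the next three proofs, $d$ is $\log_2m$ rounded down to a power of two, and $N$ is also rounded down to a power of two. This changes the bounds by constant factors only. Surplus states never occur. Surplus queues have no arrivals and receive service $\frac12$.

\subsection*{Proof of Theorem \ref{th:law}: Lower Bound}

Let $E\ge1$ be the largest power of two not exceeding $1/(128\epsilon)$. Suppose first that $1/E\le N/d\le E$. Let $K$ be the largest power of two with $K^2\le N/(128d\epsilon)$. The assumption on $N/d$ gives $K\ge\max\{1,N/d\}$. Also $\rho\ge2\epsilon$.

Take the input of Lemma \ref{lem:hard}, subtract $\epsilon\1$ from every arrival vector, and let nothing arrive after slot $T$. All service entries are at least $\frac14\ge\epsilon$, so every realisation is $(\sigma,\epsilon)$-feasible. Up to slot $T$, the queues of any policy evolve as in the lemma with $t_k=\epsilon$. Thus
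\[
\E\|Q_{T+1}\|_\infty\ge(\rho-\epsilon)T\ge\frac{\sigma dK}{128}\ge\frac{\sigma}{2900}\sqrt{\frac{Nd}\epsilon}.
\]
For each policy, some realisation of the input attains this bound.

If $N>Ed$, apply this argument with only $Ed$ states. Since $E>1/(256\epsilon)$, the bound is $\Omega(\sigma d/\epsilon)$. If $d>EN$, apply it with $d$ replaced by $EN$, which gives $\Omega(\sigma N/\epsilon)$. In each case we obtain a constant multiple of one of the three terms, and hence of their minimum. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:cost}(b)}

In the system of Lemma \ref{lem:hard}, let a decision be a pair $(y,t)\in C_\omega\times[0,\frac14]$, with service $y+t\1$ and cost $t$. Let $K$ be the smallest power of two with $K\ge128B/(\sigma d)$. The assumption on $B$ gives $\max\{1,N/d\}\le K\le256B/(\sigma d)$. Also $\rho T\ge2B$ and $\rho\le1/64$, so $T\ge\lceil4\sigma\rceil$.

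Repeat the input of the lemma independently, and follow each run by $\lceil4\sigma\rceil$ slots without arrivals. The clairvoyant queues empty during these slots. Taking $t=0$ gives a $(\sigma,0)$-schedule of zero cost, and taking $t=\frac14$ gives a $(\sigma,\frac14)$-schedule.

Apply Lemma \ref{lem:hard}(c) to each run, conditionally on the past. The expected cost of a run is at least $\rho T-B\ge\rho T/2$. A run and its idle slots last at most $2T$ slots. So the long-run average cost is at least
\[
\rho/4\ge2^{-24}\sigma^2Nd/B^2 ,
\]
as required. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:horizon}: Lower Bound}

Let $K$ be the largest power of two with $2\sigma d^2K^3/N\le k$. The assumption on $k$ gives $K\ge\max\{1,N/d\}$. Apply Lemma \ref{lem:hard} with no extra service and with no arrivals after slot $T\le k$. Then
\[
\E\|Q_{T+1}\|_\infty\ge\frac{\sigma dK}{64}\ge\frac1{128}\Big(\frac{\sigma^2Ndk}2\Big)^{1/3},
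\]
as required. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:mw}}

Let $n=\lfloor\sigma/2\rfloor\ge8$ and divide time into periods of $n$ slots. In the last slot of each period a burst of size $n(1+6\epsilon)\le\sigma$ arrives, alternately at the two queues. Nothing else arrives. The rate at each queue is $\frac12+3\epsilon$, so always using the third action is a $(\sigma,\epsilon)$-schedule.

Suppose that the backlog under max-weight never exceeds $n/(128\epsilon)$. Put $\Delta_k=|Q_k^{(1)}-Q_k^{(2)}|$ and $r=n/8\ge1$. The third action can be chosen only when
\[
\Delta_k\le8\epsilon\big(Q_k^{(1)}+Q_k^{(2)}\big)\le r .
\]
In a slot without arrivals, $\Delta$ changes by at most one. Moreover $\Delta_{k+1}\le\max\{\Delta_k,1\}$ in such a slot, since max-weight serves either a longest queue or both queues equally.

Suppose the third action is used in some period. Then $\Delta\le r$ at the start of the last slot of that period. After the burst, $\Delta\ge n-r-i$ at the start of the $i$'th slot of the next period. So the third action is used at most $2r+1$ times in the next period. It follows that any two consecutive periods contain at most $n+2r+1\le11n/8$ uses of it.

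The total service in two consecutive periods is therefore at most $2n+11\epsilon n$, while the total arrival is $2n+12\epsilon n$. The queues grow without bound, a contradiction. Hence the backlog exceeds $n/(128\epsilon)\ge\sigma/(384\epsilon)$. \hfill$\blacksquare$

\end{document}
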